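\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\begin{frontmatter}

\title{Compressing Probability Distributions for Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Data compression
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

A stored probability distribution is often conditioned before it is used: a
query optimizer restricts its histogram to the range named in a query, and a
decoder that has ruled out some symbols renormalizes over the rest.
Gagie~\cite{Gag06} showed that any distribution \(P = p_1, \ldots, p_n\) can
be replaced by a distribution $Q$ that fits in \(2n - 2\) bits and has
\(p_i / q_i < 4\) for all $i$. In his motivating example, a server sends $Q$
to a client, which uses it to encode a message drawn from $P$. Suppose that
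after $Q$ is sent, both parties learn that the message lies in some event.
The guarantee may now be useless, because $Q$ can overestimate small
probabilities by large and unequal factors. How many bits must the server
send to prepare the client for every event in a given family?

Let $\F$ be a family of non-empty subsets of \([n] = \{1, \ldots, n\}\),
known to the encoder and the decoder. We call the elements of $[n]$
\emph{outcomes} and the members of $\F$ \emph{events}. For \(i \in A\), let
\(P_A (i) = p_i / P (A)\). Let \(S (\F, \epsilon)\) be the least number of
bits in which we can encode every $P$ so that, for each \(A \in \F\), the
decoder can produce a distribution $Q_A$ on $A$ with
\[\max_{i \in A} \frac{P_A (i)}{Q_A (i)} \leq 1 + \epsilon\ .\]
The relative entropy \(D (P_A \| Q_A)\) is then at most
\(\log (1 + \epsilon)\). Logarithms are binary and \(0 < \epsilon < 1\)
throughout. We assume every $p_i$ is positive. Since there are finitely many
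encodings, taking limits extends the guarantee to any $P$ and any event of
positive probability.

Every total order on $[n]$ determines a \emph{mode pattern}, the function
that maps each event to its top outcome, or \emph{mode}. Let \(V = V (\F)\)
be the number of distinct mode patterns. Thus, it takes
\(\lceil \log V \rceil\) bits just to say which outcome is most likely in
each event. Our main result is that storing the conditional distributions
themselves is not much harder: for every family $\F$,
\[\log V
\leq S (\F, \epsilon)
\leq 4 \log V + n \log (1 / \epsilon) + O (n \log \log (4 / \epsilon))\ .\]
If \(n \geq 2\), \([n] \in \F\) and \(\epsilon \leq 1 / 2\), then we obtain
\(S (\F, \epsilon) = \Theta (\log V + n \log (1 / \epsilon))\), with
absolute constants.

We know of no earlier result relating the space to the family. Without
conditioning, the problem has been studied for prefix codes~\cite{GNN10} and
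for scalar quantizers~\cite{ATP22}. Compton et al.~\cite{CLMQZ26} showed that
\(O (d)\) bits suffice to dominate any point of a compact convex subset of
\(\mathbb{R}_+^d\), up to a constant factor, by a point of that set; however,
our conditional distributions have \(\sum_{A \in \F} |A|\) coordinates and do
not form a convex set. Work on choice models treats the family of all
subsets, for which \(V = n!\). There, Chierichetti, Kumar and
Tomkins~\cite{CKT21} showed that the more general random utility models take
\(\tilde{\Theta} (n^2)\) bits to approximate. Closest to us, Chierichetti et
al.~\cite{CGK26} learn all the conditional distributions of $P$ by estimating
ratios along the edges of a forest. We also store ratios along edges, but
cannot afford the \(\Theta (n \log n)\) bits it takes to list the edges. For
intervals, structures for weighted range sampling use \(O (n)\) words (see,
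e.g.,~\cite{AP19}), whereas the modes fit in \(2n + o (n)\)
bits~\cite{FH11}.

In Section~\ref{encoding_section} we prove the bounds for arbitrary
families. We make no claim about running time there, and the distributions
$Q_A$ need not be the conditionals of a single distribution. In
Section~\ref{interval_section} we remove both drawbacks when the events are
intervals and, for constant $\epsilon$, show how to query approximate
conditional probabilities in \(O (1)\) time using \(O (n)\) bits.

\section{An Encoding for Arbitrary Families of Events}
\label{encoding_section}

We start with the lower bounds, which are simple.

\begin{thm}
\label{lower_theorem}
For every family $\F$, we have \(S (\F, \epsilon) \geq \log V\). If
\([n] \in \F\), then also
\(S (\F, \epsilon) \geq (n - 1) \log (1 / \epsilon)\).
\end{thm}

\begin{pf}
Given a total order, let the probabilities grow along it so quickly that the
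mode $u$ of each event $A$ has \(P_A (u) > (1 + \epsilon) / 2\). Then
\(Q_A (u) > 1 / 2\), so the encoding determines the mode pattern.

Let $\Delta$ be the simplex of distributions on $[n]$. If
\(P \leq (1 + \epsilon) Q\) coordinatewise, then
\(P \in (1 + \epsilon) Q - \epsilon \Delta\). Hence, each encoding serves at
most an \(\epsilon^{n - 1}\) fraction of the volume of $\Delta$.
\qed
\end{pf}

The assumption \(\epsilon < 1\) is needed. If the events are all the pairs,
then \(V = n!\), but uniform distributions achieve ratio 2 with no bits.

For the upper bounds, we split each probability into an exponent and a
mantissa. Call \(h_i = \lfloor \log p_i \rfloor\) the \emph{height} of $i$
and \(w_i = 2^{h_i}\) its \emph{weight}, and write
\(w (X) = \sum_{i \in X} w_i\); we use the same notation for other vectors.
Let $r_i$ be $p_i$ rounded up to a multiple of
\(w_i / \lceil 2 / \epsilon \rceil\), so
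\(p_i \leq r_i \leq (1 + \epsilon / 2) p_i\). The \emph{mantissas}
\(r_i / w_i \in [1, 2]\) take \(n \log (1 / \epsilon) + O (n)\) bits. Once
they are stored, it is enough that for each event $A$ the decoder can find
\begin{itemize}
\item[($*$)] a non-empty set \(B \subseteq A\), the height differences within
$B$, and numbers \(x_v \geq P_A (v)\), for \(v \in A \setminus B\), whose sum
is at most \(\epsilon / 3\).
\end{itemize}
It then sets \(x_v = r_v / r (B) \geq P_A (v) / (1 + \epsilon / 2)\) for
\(v \in B\) and normalizes $x$ to get $Q_A$. The resulting ratio is at most
\((1 + \epsilon / 2) (1 + \epsilon / 3) \leq 1 + \epsilon\).

Our basic tool stores height differences without saying which outcomes are
paired. It applies to any integer heights. A \emph{link} is a pair of
outcomes $u$, $v$ together with an event $A$ containing both, and its
\emph{depth} is \(\max_{i \in A} h_i - \min (h_u, h_v)\). The proof
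identifies edges by their degree vector, an idea that appears in Postnikov's
work on root polytopes~\cite{Pos09}.

\begin{lem}
\label{link_lemma}
Given integer heights and at most $n$ links, with depths
\(g_1, g_2, \ldots\), we can store the following in
\(\log V + O \left( n + \sum_e \log (g_e + 2) \right)\) bits: a highest
outcome of each event, and a graph on $[n]$ in which the ends of each link
are connected, with the height difference along each edge.
\end{lem}

\begin{pf}
We order the outcomes by height, breaking ties arbitrarily, and store the
mode pattern. Call \((u, v)\) an \emph{arc} if \(u \neq v\) and $u$ is the
mode of an event containing $v$. Call \(x \in \mathbb{R}^n\) \emph{monotone}
if \(x_u \geq x_v\) for every arc \((u, v)\). The decoder knows the arcs.

We replace each link of depth $g$ by the at most two arcs from the mode of
its event to its ends. For each such arc \((u, v)\), choose the least
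\(i \geq 1\) with \(h_u - h_v \leq 2^i\); then \(i = O (\log (g + 2))\). The
interval \((h_v, h_u]\) contains at most one multiple of $2^i$, so we can
choose \(\sigma \in \{0, 2^i\}\) such that the monotone vector
\[x^{i, \sigma} = \left\lfloor (h + \sigma) / 2^{i + 1} \right\rfloor\]
has the same value at $u$ and $v$. We group the chosen arcs by
\((i, \sigma)\). For each non-empty group, with $k$ arcs, we store $i$,
$\sigma$, $k$, the multiset of tails, the multiset of heads, and the heights
of those outcomes modulo \(2^{i + 1}\). This takes
\[O (k i + k \log (2 + n / k)) \subseteq O (k i + n / 2^i)\]
bits, and summing over the groups gives the stated bound.

From the two multisets, the decoder can compute the linear function
\(z (x) = \sum (x_u - x_v)\), where the sum is over the group's arcs. It
outputs each arc \((u, v)\) from a listed tail to a listed head such that
\(x_u = x_v\) for \emph{every} monotone $x$ with \(z (x) = 0\). All the
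group's arcs are output, because the terms of \(z (x)\) are non-negative when
$x$ is monotone. Moreover, \(z (x^{i, \sigma}) = 0\), so any arc \((u, v)\)
that is output has \(0 \leq h_u - h_v < 2^{i + 1}\). Its height difference is
therefore determined by the stored residues.
\qed
\end{pf}

This already gives the right leading term when $\log V$ is large.

\begin{thm}
\label{additive_theorem}
If every event has at most $s$ outcomes, then
\[S (\F, \epsilon)
\leq \log V + n \log (1 / \epsilon) + O (n \log \log (4 s / \epsilon))\ .\]
\end{thm}

\begin{pf}
Let \(K = \lceil \log (6 s / \epsilon) \rceil\). We store the mantissas and
apply Lemma~\ref{link_lemma} to a spanning forest of the links of depth at
most $K$. Given an event $A$ with highest outcome $u$, let $B$ consist of the
outcomes of $A$ connected to $u$ in the stored graph. Any other \(v \in A\)
has \(h_u - h_v > K\), so \(P_A (v) \leq 2^{1 - K} \leq \epsilon / (3 s)\).
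Thus, ($*$) holds with \(x_v = \epsilon / (3 s)\).
\qed
\end{pf}

The dependence on $s$ arises because many outcomes far below an event's mode
can together outweigh it. To remove this dependence, we will store the mode
patterns of several modified versions of the heights. We proceed in three
steps. First, we partition the outcomes so that one part holds nearly all the
weight of each event. Then we tell the decoder which part that is. Finally,
we give it upper bounds on the remaining probabilities.

The \emph{share} of a set $C$ in an event $A$ is \(w (A \cap C) / w (A)\). We
say the decoder \emph{knows} a partition of $[n]$ if it knows the parts and
the height differences within each part. A \emph{coarsening} of a partition
is obtained by merging parts.

\begin{lem}
\label{merge_lemma}
Given integer heights, a partition $\Pi_0$ and an integer \(a \geq 1\), there
is a coarsening $\Pi$ of $\Pi_0$ with the following properties.
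\begin{enumerate}
\item[(i)] For every event $A$ and integer \(k \geq 1\), the parts of size at
least $k$, excluding one of them with the largest share in $A$, have total
share at most \(2^{- a - k}\).
\item[(ii)] If the decoder knows $\Pi_0$, then with
\(2 \log V + O (n \log (2 a))\) more bits it knows a coarsening of $\Pi$.
\end{enumerate}
\end{lem}

\begin{pf}
Say a part $C$ has \emph{class} \(\lfloor \log |C| \rfloor\), and let
\[\delta_j = 2^{- a - 2 - 2^{j + 1}}
\hspace{0.25in} \mbox{and} \hspace{0.25in}
K_j = j + 1 + \log (1 / \delta_j)\ .\]
Starting from $\Pi_0$, we apply the following two rules for as long as
possible, and let $\Pi$ be the result.

\emph{Rule 1.} If two parts, the smaller of class $j$, both have share at
least $\delta_j$ in some event $A$, then we merge them.

\emph{Rule 2.} If in some event $A$ the parts of class $j$, excluding one of
them with the largest share, have total share more than $\delta_j$, then we
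merge two or more parts of class $j$, chosen as follows. For each part $C$ of
class $j$ that meets $A$, let $m_C$ be the greatest height in \(A \cap C\),
and let $C_0$ maximize $m_C$. For each integer $\ell$, let
\[N (\ell) = |\{C : m_C \geq \ell\}|
\hspace{0.25in} \mbox{and} \hspace{0.25in}
L (\ell) = \sum_{v \in A} (h_v - \ell - K_j)_+\ ,\]
where \(y_+ = \max (y, 0)\). Since \(w (A \cap C) \leq 2^{j + 1} 2^{m_C}\)
and \(\sum_{g \geq 0} g 2^{- g} = 2\),
\begin{eqnarray*}
\sum_\ell 2^\ell (N (\ell) - 1)_+
& = & 2 \sum_{C \neq C_0} 2^{m_C}
\ \geq\ 2^{- j} \sum_{C \neq C_0} w (A \cap C) \\
& > & 2^{- j} \delta_j w (A)
\ =\ 2^{1 - K_j} w (A)
\ =\ \sum_\ell 2^\ell L (\ell)\ .
\end{eqnarray*}
Hence, some $\ell$ has \(N (\ell) - 1 > L (\ell) \geq 0\). We merge the
\(N (\ell)\) parts with \(m_C \geq \ell\).

To prove (i), fix $A$. Let $R_j$ be the sum minus the maximum of the shares
of the parts of class at least $j$. Let $x$ be the largest share of a part of
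class $j$ and let $y$ be the largest share of a part of greater class, taking
empty maxima to be 0. Since neither rule applies,
\[R_j \leq \delta_j + \min (x, y) + R_{j + 1} \leq 2 \delta_j + R_{j + 1}\ ,\]
so \(R_j \leq 4 \delta_j = 2^{- a - 2^{j + 1}}\). Discarding parts cannot
increase the sum minus the maximum, so taking \(j = \lfloor \log k \rfloor\)
gives (i).

To prove (ii), we represent each merge of $N$ parts by \(N - 1\) links that
connect them. The class of these links is the $j$ in the rule. There are at
most \(n / 2^j\) links of class $j$. To see why, notice each accounts for a
decrease of one in the number of parts of size at least $2^j$. That number
increases only when such a part is formed entirely from parts of size less
than $2^j$. The parts formed in this way and the parts of size at least $2^j$
in $\Pi_0$ are pairwise disjoint.

\emph{Links for Rule 2.} From each merged part we choose an outcome of $A$
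with height at least $\ell$, and we link these outcomes in a path, using the
event $A$. We also place a cap of \(\ell + K_j\) on every outcome of $A$.
After all the merges, let $h_v'$ be the minimum of $h_v$ and the caps on $v$,
and let \(d_v = h_v - h_v'\). A merge contributes at most
\(L (\ell) < N (\ell) - 1\) to \(\sum_v d_v\), so \(\sum_v d_v \leq n\).

With respect to $h'$, a link of class $j$ between $u$ and $v$ has depth at
most \(K_j + d_u + d_v\). Each outcome is an end of at most two of these
links of class $j$, because the merged part has class greater than $j$. Their
total depth is therefore at most
\begin{equation}
\label{depth_bound}
\frac{n}{2^j} K_j + 2 n = O \left( \frac{n}{2^j} (a + 2^j) \right)\ .
\end{equation}

\emph{Links for Rule 1.} Here we use noise to turn sums into maxima, as in
probabilistic counting~\cite{FM85} and the Gumbel-max trick~\cite{Yel77}.
After all the merges are fixed, draw independent non-negative integers $G_v$
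with \(\Pr [G_v \geq g] = 2^{- g}\) for \(g = 0, 1, \ldots\), and let
\(h_v'' = h_v + G_v\). For a non-empty set $X$, let
\(M (X) = \max_{v \in X} h_v''\). For every integer $m$,
\[\Pr [M (X) \geq m] \leq w (X) 2^{- m}
\hspace{0.2in} \mbox{and} \hspace{0.2in}
\Pr [M (X) < m] \leq \exp (- w (X) 2^{- m})\ ,\]
so \(\mathbb{E} |M (X) - \log w (X)| = O (1)\). If $C$ and $C'$ were merged
because of $A$, then we link outcomes attaining \(M (A \cap C)\) and
\(M (A \cap C')\), using the event $A$. With respect to $h''$, this link has
depth
\[M (A) - \min (M (A \cap C), M (A \cap C'))\ ,\]
whose expectation is at most \(\log (1 / \delta_j) + O (1)\). Thus, the
expected total depth of these links of class $j$ is also bounded by the right
side of (\ref{depth_bound}).

For either rule, the concavity of $\log$ now shows that the expected sum of
\(\log (g_e + 2)\) over all its links is
\[O \left( \sum_{j \geq 0} \frac{n}{2^j} \log (a + 2^j) \right)
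= O (n \log (2 a))\ .\]
Also \(\mathbb{E} \sum_v G_v = n\), so we can fix the noise so that both sums
and \(\sum_v G_v\) are \(O (n \log (2 a))\). We store every $d_v$ and $G_v$
in unary and apply Lemma~\ref{link_lemma} twice, to $h'$ and to $h''$. The
decoder converts the differences in the two graphs into differences of $h$,
and merges the parts of $\Pi_0$ along their edges. The result is a coarsening
of $\Pi$.
\qed
\end{pf}

Taking \(k = 1\) in Lemma~\ref{merge_lemma} gives each event a dominant part.
The decoder cannot yet tell which part that is, because it cannot compare
heights in different parts. For the second step, we move the parts as low as
dominance allows, and show that Lemma~\ref{merge_lemma} then merges all of
them. This is where we need larger values of $k$.

\begin{lem}
\label{dominant_lemma}
Suppose the decoder knows a partition in which each event $A$ has a part
\(B (A)\) with share at least \(3 / 4\). With \(2 \log V + O (n)\) more bits,
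it can determine \(B (A)\) for every event $A$.
\end{lem}

\begin{pf}
Let $\tau$ assign a non-negative integer $\tau_B$ to each part $B$. Shift the
heights in each part $B$ by a common amount so that the greatest is $\tau_B$,
and let $w^\tau$ be the resulting weights. Let $T_A$ be the largest integer
power of 2 not exceeding \(w^\tau (A \cap B (A))\). Call $\tau$
\emph{feasible} if
\[w^\tau (A \setminus B (A)) < T_A
\hspace{0.25in} \mbox{for every event $A$.}\]
The true heights, raised by a large common constant, give a feasible $\tau$,
because \(w (A \setminus B (A)) \leq w (A \cap B (A)) / 3\). Fix a feasible
$\tau$ that minimizes \(\sum_B \tau_B\). Since \(B (A)\) holds more than half
of \(w^\tau (A)\), it suffices for the decoder to learn $w^\tau$.

Add $n$ dummy outcomes of height 0 that belong to no event; this does not
change $V$. Merge them and all parts with \(\tau_B = 0\) into one part, the
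\emph{ground}. With at most $n$ bits to mark those parts, the decoder knows
this partition with respect to the shifted heights. We apply
Lemma~\ref{merge_lemma} to it with \(a = 2\). We claim the resulting
partition $\Pi$ has only one part, so the decoder learns $w^\tau$.

Suppose not. Let $C$ be a smallest part of $\Pi$ not containing the ground,
and let \(k = |C| \leq n\). Every part of $\Pi$ has size at least $k$.
Decreasing $\tau$ by 1 throughout $C$ keeps it non-negative, so by minimality
this violates the constraint of some event $A$. We must have
\(B (A) \subseteq C\), since otherwise $T_A$ would be unchanged and the left
side would not increase. Before the decrease, let
\[X = w^\tau ((A \cap C) \setminus B (A))
\hspace{0.25in} \mbox{and} \hspace{0.25in}
Y = w^\tau (A \setminus C)\ .\]
Then \(X + Y < T_A\) and \(X / 2 + Y \geq T_A / 2\). Now $X$ is a sum of at
most \(k - 1\) powers of 2, so its binary expansion has at most \(k - 1\)
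ones. Since $X$ is less than $T_A$, which is a power of 2, we have
\(X \leq (1 - 2^{1 - k}) T_A\) and so \(Y \geq 2^{- k} T_A\). Also
\(w^\tau (A) < 3 T_A\). Thus, $C$ has the largest share in $A$, and the other
parts have total share more than \(2^{- k} / 3 > 2^{- 2 - k}\). This
contradicts Lemma~\ref{merge_lemma}(i).
\qed
\end{pf}

The outcomes outside an event's dominant part have small total probability,
but ($*$) requires an upper bound on each of them, and one of them may carry
most of that total. For the third step, we correct a Bayesian predictor until
it makes no large underestimates. This is a mistake-bound argument in the
style of Littlestone and Warmuth~\cite{LW94}, with a prior on
maximum-likelihood points as in universal coding~\cite{Sht87}. It is cheap
because the predictor depends only on the sum of the corrections.

\begin{lem}
\label{ratio_lemma}
Suppose the decoder knows a set \(\T \subseteq (0, \infty)^m\) and a set $E$
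of ordered pairs \((b, c)\), for each of which \(t_b / t_c\) is bounded on
$\T$. Given \(t \in \T\), we can use \(4 m\) bits to specify a finitely
supported distribution $\mu$ on $\T$ such that
\[t_b / t_c \leq 32\, \mathbb{E}_{t' \sim \mu} [t_b' / t_c']
\hspace{0.25in} \mbox{for all \((b, c) \in E\).}\]
\end{lem}

\begin{pf}
Let $\mathbf{1}_b$ denote the $b$th unit vector, and let $Z$ be the set of
sums of at most $m$ vectors \(\mathbf{1}_b - \mathbf{1}_c\) with
\((b, c) \in E\), allowing repetition. Then
\(|Z| \leq \binom{2 m}{m}^2 \leq 16^m\). Write \(t^z = \prod_b t_b^{z_b}\).
For each \(y \in Z\), the monomial with exponent $y$ is bounded on $\T$; fix
in advance a point \(\theta (y) \in \T\) at which it is at least half its
supremum. For \(z \in Z\), let
\[\Phi (z) = \sum_{y \in Z} \theta (y)^z\ ,\]
and let $\mu_z$ choose \(\theta (y)\) with probability
\(\theta (y)^z / \Phi (z)\). Notice \(t^z / \Phi (z) \leq 2\) for all
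\(z \in Z\).

Start with \(z = 0\), so \(t^z / \Phi (z) \geq 16^{- m}\). While some
\((b, c) \in E\) violates the desired inequality for $\mu_z$, add
\(\mathbf{1}_b - \mathbf{1}_c\) to $z$. This multiplies $t^z$ by
\(t_b / t_c\) and \(\Phi (z)\) by
\(\mathbb{E}_{t' \sim \mu_z} [t_b' / t_c']\), so it multiplies
\(t^z / \Phi (z)\) by more than 32. After $m$ steps we would have
\(t^z / \Phi (z) > 2^m \geq 2\). Hence, the process stops sooner, and we
store the index of the final $z$ in $Z$.
\qed
\end{pf}

We can now prove our main result.

\begin{thm}
\label{main_theorem}
For every family $\F$,
\[S (\F, \epsilon)
\leq 4 \log V + n \log (1 / \epsilon) + O (n \log \log (4 / \epsilon))\ .\]
If \(n \geq 2\), \([n] \in \F\) and \(\epsilon \leq 1 / 2\), then
\(S (\F, \epsilon) = \Theta (\log V + n \log (1 / \epsilon))\).
\end{thm}

\begin{pf}
We store the mantissas and apply Lemma~\ref{merge_lemma} to the partition
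into singletons, with \(a = \lceil \log (192 / \epsilon) \rceil\). The
decoder then knows a partition in which each event $A$ has a part \(B (A)\)
with share at least \(1 - 2^{- a - 1}\). We identify these parts with
Lemma~\ref{dominant_lemma}.

Let $t_B$ be the largest weight in part $B$, let $B_v$ be the part containing
$v$, and let \(\hat{w}_v = w_v / t_{B_v}\). The decoder knows $\hat{w}$. For
an event $A$, an outcome \(v \in A \setminus B (A)\) and a positive vector
$t'$ indexed by the parts, let
\[f_{A, v} (t')
= \frac{\hat{w}_v}{\hat{w} (A \cap B (A))} \cdot
	\frac{t'_{B_v}}{t'_{B (A)}}\ .\]
Let $\T$ be the set of $t'$ with
\(\sum_{v \in A \setminus B (A)} f_{A, v} (t') \leq 2^{- a}\) for every event
$A$, and let $E$ consist of the pairs \((B_v, B (A))\) that occur. The
decoder knows $\T$ and $E$, the ratios named by $E$ are bounded on $\T$, and
\(t \in \T\). We apply Lemma~\ref{ratio_lemma}, using at most $4 n$ bits.

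Given $A$, the decoder sets
\(x_v = 64\, \mathbb{E}_{t' \sim \mu} [f_{A, v} (t')]\) for
\(v \in A \setminus B (A)\). Then
\[x_v \geq 2 f_{A, v} (t) = \frac{2 w_v}{w (A \cap B (A))} \geq P_A (v)\ .\]
Since $\mu$ is supported on $\T$, these numbers sum to at most
\(64 \cdot 2^{- a} \leq \epsilon / 3\). Thus, ($*$) holds with
\(B = A \cap B (A)\). Adding up the space gives the first claim, and the
second then follows from Theorem~\ref{lower_theorem}.
\qed
\end{pf}

Theorem~\ref{main_theorem} turns any bound on encoding maxima into a bound on
encoding conditional distributions. For example, fix $\epsilon$ and suppose
the outcomes form an \(n_1 \times n_2\) table, with
\(2 \leq n_1 \leq n_2\), whose contiguous rectangles are the events. Encoding
the position of the maximum in every rectangle takes
\(\Theta (n \log n_1)\) bits~\cite{BBD13,BDR12}, so
\(S (\F, \epsilon) = \Theta (n \log n_1)\) as well.

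As another example, any $m$ events can be handled with
\(O (n \log (2 + m / n))\) bits for fixed $\epsilon$, however large they are
and however they overlap. This is because a mode pattern is determined by its
multiset of modes: any other choice of one outcome per event has a smaller
sum of ranks in the underlying order. Hence,
\(V \leq \binom{n + m - 1}{m}\). We do not know whether the factor 4 in
Theorem~\ref{main_theorem} can be reduced to 1, as it is in
Theorem~\ref{additive_theorem}.

\section{A Data Structure for Conditioning on Intervals}
\label{interval_section}

In this section the events are the intervals of $[n]$. We construct one
distribution $Q$ whose own conditionals $Q_I$ approximate those of $P$. Like
Gagie, we use an ordered binary tree, but ours is the \emph{Cartesian
tree}~\cite{Vui80}. Its root is the position of a largest value, and its
subtrees are built recursively on the positions to either side. It can be
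constructed in \(O (n)\) time~\cite{GBT84}. In the next theorem, we count
arithmetic operations on reals, including floors, logarithms and powers of 2,
as single steps.

\begin{thm}
\label{interval_theorem}
Given $P$ and $\epsilon$, we can construct a distribution $Q$ such that
\(P_I (i) / Q_I (i) \leq 1 + \epsilon\) for every interval $I$ and
\(i \in I\). We can store $Q$ exactly in
\(n \log (1 / \epsilon) + O (n \log \log (4 / \epsilon))\) bits, and encoding
and decoding take \(O (n)\) steps.
\end{thm}

\begin{pf}
Let \(\delta = \epsilon / 24\) and build the Cartesian tree of the rounded
values \(r_1, \ldots, r_n\). Start with \(q = r\), and let $W_c$ denote the
sum of $q$ over the subtree of $c$. We visit the non-root nodes in postorder.
If node $c$ has parent $u$ and \(W_c < \delta q_u\), then we \emph{raise}
$c$: we multiply $q$ on its subtree by the power of 2 that puts $W_c$ in
\([\delta q_u, 2 \delta q_u)\). Later steps scale $u$ and the subtree of $c$
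together. Thus, in the end, every node $c$ with parent $u$ has
\(q_c \leq q_u\) and \(W_c \geq \delta q_u\), and \(W_c < 2 \delta q_u\) if
$c$ was raised. Let $Q$ be $q$ normalized. Computing the factors bottom-up
and applying them top-down takes \(O (n)\) steps.

Let $I$ be an interval and let $u$ be its node closest to the root, so $I$
lies in the subtree of $u$. Rescale $q$ so that \(q_u = r_u\). On that
subtree \(q \geq r\), with equality outside the subtrees of raised proper
descendants of $u$. Consider the maximal such subtrees that meet $I$. They
are disjoint, and one with parent $v$ has sum less than
\(2 \delta q_v = 2 \delta r_v\). Those whose parents are in $I$ therefore
contribute at most \(4 \delta r (I)\). A subtree is an interval adjacent to
its parent, so each of the others contains an end of $I$. There are at most
two of them, each contributing less than \(2 \delta r_u\). Hence,
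\(q (I) \leq (1 + 8 \delta) r (I)\) and, for \(i \in I\),
\[Q_I (i)
\geq \frac{r_i}{(1 + \epsilon / 3) r (I)}
\geq \frac{P_I (i)}{(1 + \epsilon / 3) (1 + \epsilon / 2)}
\geq \frac{P_I (i)}{1 + \epsilon}\ .\]

To bound the space, let \(\rho_v = W_v / q_v\). Each node $u$ has
\(\rho_u = 1 + \sum_c \rho_c q_c / q_u\), where $c$ ranges over its children.
Summing over $u$ and using \(\rho_c \geq \delta q_u / q_c\) gives
\[n
\geq \sum_{(u, c)} \rho_c \left( 1 - \frac{q_c}{q_u} \right)
\geq \delta \sum_{(u, c)} \left( \frac{q_u}{q_c} - 1 \right)\ ,\]
where the sums are over the edges of the tree. By concavity,
\(\sum_{(u, c)} \log (q_u / q_c) \leq n \log (1 + 1 / \delta)\). Since
subtrees are intervals, each edge lies on at most two of the tree paths
between consecutive positions. Before normalization, $q_i$ is its mantissa
\(r_i / w_i\) times \(2^{e_i}\) for some integer $e_i$, so
\begin{equation}
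\label{variation_bound}
\sum_{i = 2}^n |e_i - e_{i - 1}| \leq 2 n \log (1 + 1 / \delta) + n\ .
\end{equation}
We store the mantissas and the signed differences \(e_i - e_{i - 1}\), the
latter with Elias's gamma code~\cite{Eli75}. By (\ref{variation_bound}) and
concavity, the differences take \(O (n \log \log (4 / \epsilon))\) bits.
\qed
\end{pf}

By Theorem~\ref{lower_theorem}, \((n - 1) \log (1 / \epsilon)\) bits are
needed even without conditioning. Thus, for large $n$ and small $\epsilon$,
preparing for every interval adds only a lower-order term. We can also query
this representation without decoding it, using the usual two-level blocking
of succinct data structures. We assume a RAM with \(\Theta (\log n)\)-bit
words.

\begin{thm}
\label{query_theorem}
Given $P$ and a constant $\epsilon$, there is a data structure of \(O (n)\)
bits that, given an interval $I$ and \(i \in I\), returns a floating-point
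number \(y_I (i)\) in \(O (1)\) time. These numbers satisfy
\(P_I (i) \leq (1 + \epsilon) y_I (i)\) and
\(\sum_{i \in I} y_I (i) \leq 1\).
\end{thm}

\begin{pf}
We apply Theorem~\ref{interval_theorem} with \(\epsilon / 3\) and write the
mantissas in order, preceding the $i$th, for \(i \geq 2\), by
\(|e_i - e_{i - 1}|\) copies of an up or a down symbol. By
(\ref{variation_bound}), this is a string of length \(O (n)\) over a
constant-size alphabet. The \emph{level} of a position is the number of ups
minus the number of downs before it. The \emph{value} of a substring is the
sum of its mantissas, each multiplied by 2 to the power of its level. With a
bitvector supporting select~\cite{Cla96}, which takes \(O (n)\) bits, we can
find the $i$th mantissa in \(O (1)\) time. Now \(Q_I (i)\) is the ratio of
the values of two substrings. It suffices to estimate such values with a
small enough constant relative error, since we can then return an
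underestimate of \(Q_I (i)\) that is within a factor of
\(1 + \epsilon / 3\).

We divide the string into superblocks of length \(\Theta (\log^3 n)\), and
those into blocks of length \(\Theta (\log n)\), short enough that there are
\(O (\sqrt{n})\) possible blocks. We store the starting level of each
superblock, and that of each block relative to its superblock. One table
gives the value of every substring of every possible block, relative to the
block's starting level.

For runs of blocks and superblocks, we use a standard table for range sums
(see, e.g.,~\cite{Yao82}). Given $m$ numbers, it stores the sums from the
midpoint of each dyadic interval to every position in that interval. It has
\(O (m \log m)\) entries, and any range is the disjoint union of at most two
stored ranges, which can be located in \(O (1)\) time. We build one such
table over the superblocks and one over the blocks of each superblock,
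keeping a constant number of significant bits per entry. Exponents take
\(O (\log n)\) bits in the first table. In the others, they are relative to
the superblock's starting level and take \(O (\log \log n)\) bits. In all,
the levels and tables take \(O (n (\log \log n)^2 / \log n)\) bits.

Any substring consists of at most two partial blocks, two runs of blocks
within superblocks and one run of superblocks. Its value is thus a sum of
\(O (1)\) non-negative terms, each available in \(O (1)\) time with as small
a constant relative error as we wish.
\qed
\end{pf}

We leave open whether, for every family, the space bound of
Theorem~\ref{main_theorem} can be met up to a constant factor by the
conditionals of a single distribution.

\end{document}
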